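# Limits of multi-objective controller synthesis in discrete time: $\mathcal H_\infty$ versus peak performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how closely one linear time-invariant controller can approach both the optimal $\mathcal H_\infty$-norm and an optimal peak gain of the same channel. Consider discrete-time plants of order $n$ without uncertainty and with a scalar performance input and output. We show that the worst-case factor that must be lost in either the $\mathcal H_\infty$-norm or the peak-to-peak gain is $n^{1/3}$, up to logarithmic factors. The lower bound holds for controllers of every order, and the upper bound comes from a new simultaneous interpolation theorem. For vector-valued channels, the worst-case factor is of order $n^{1/2}$ for the peak-to-peak gain and $n^{1/4}$ for the energy-to-peak gain. With a single scalar uncertainty, no bound in terms of $n$ exists.

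**Keywords:** multi-objective control, fundamental limitations, peak-to-peak gain, energy-to-peak gain, analytic interpolation

## 1 Introduction

This article studies how far multi-objective controller design can be improved. Schwenkel, Köhler, Müller, Scherer, and Allgöwer [15] use integral quadratic constraints (IQCs) to optimize the $\mathcal H_\infty$-norm, the energy-to-peak gain, the peak-to-peak gain, or a combination of these. In their comparison [15, Table 1], a controller designed for one measure has certified bounds within 27% of the best reported bound in all three. Their method is conservative, for example because all objectives share one Lyapunov matrix and one multiplier. One may therefore hope that a better method always finds a controller that is nearly optimal for both $\mathcal H_\infty$ and peak performance. We show that this is impossible and determine the unavoidable loss.

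*Contribution.* We compare a linear time-invariant (LTI) controller with the true optimal values of two objectives on the same channel and take the larger of the two ratios. For the best controller and the worst plant of order $n$, this ratio behaves as follows.

| Plant and performance channel | $\mathcal H_\infty$ and peak-to-peak | $\mathcal H_\infty$ and energy-to-peak |
|---|---|---|
| no uncertainty, scalar | $n^{1/3}$ up to logarithms | bounded (known [4, 9]) |
| no uncertainty, vector-valued | $\Theta(n^{1/2})$ | $\Theta(n^{1/4})$ |
| one scalar uncertainty, scalar | unbounded for $n=0$ | unbounded for $n=2$ |

The main result is the exponent $1/3$. It follows from a whole trade-off curve: if a factor $a$ between an absolute constant and $n$ is tolerated in the $\mathcal H_\infty$-norm, then the worst-case loss in the peak-to-peak gain is $\sqrt{n/a}$, up to logarithmic factors. Our lower bounds concern the true gains. Hence, no choice of multipliers, Lyapunov matrices, or controller order can overcome them.

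*Related work on multi-objective synthesis.* Mixed objectives can be treated with linear matrix inequalities (LMIs) [13, 15] or by convex optimization over the Youla parameter [3, 18]. These methods compute a compromise for a given plant. A guarantee over all plants is known for $\mathcal H_2$ and $\mathcal H_\infty$: in scalar model matching, one solution is within a factor $\sqrt2$ of both optimal values [4, 9]. For the peak-to-peak gain, the inequality of Boyd and Doyle [1] directly gives a factor $O(\sqrt n)$. We show that this order is sharp for two outputs but not for one. We are not aware of an earlier improvement of this bound, or of a lower bound that grows with $n$.

*Related work on interpolation.* Interpolation with small $\ell_1$-norm appears in Schäffer's problem on inverse matrices [6, 7, 10, 17], where a single norm is minimized. From there we borrow the use of random nodes (Bourgain's argument in [6]) and of dilated Blaschke products [10]. Our averaging over level sets is inspired by symmetrization arguments for Boolean functions [11]. The way we keep a sum of local interpolants bounded is in the spirit of Jones [8].

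*Outline.* Section 2 defines the trade-off and collects known facts. Sections 3 and 4 prove the lower and the upper bound for scalar channels. Section 5 treats vector-valued channels and uncertain plants.

*Notation.* Transfer functions are written in the delay variable $\lambda$ as $f=\sum_{t\ge0}f_t\lambda^t$. The open unit disc is $\mathbb D$, and $H^\infty$ is the set of bounded analytic functions on it. The set $\mathcal{RH}_\infty$ consists of the real rational functions without poles in $\overline{\mathbb D}$. For scalar $f$, let
$$\|f\|_1\triangleq\sum_t|f_t|,\qquad \|f\|_2^2\triangleq\sum_t|f_t|^2,\qquad \mathcal D(f)\triangleq\sum_t t|f_t|^2=\frac1\pi\iint_{\mathbb D}|f'|^2 .$$
For matrix functions, $\|\cdot\|_2$ uses the Frobenius norm of the coefficients. An integral without a measure is the mean over $\partial\mathbb D$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

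## 2 Setup and Preliminaries

Subsection 2.1 introduces the quantities to be bounded. Subsections 2.2 and 2.3 recall the structure of the achievable closed loops and the interpolation results that we use.

### 2.1 Performance criteria and their trade-off

As in [15], the plant $G$ is a discrete-time state-space system with performance channel $w\to z$, control channel $u\to y$, and possibly an uncertainty $p=\Delta(q)$ with $\Delta\in\boldsymbol\Delta$. Its order is its number of states. We call $G$ *nominal* if there is no uncertainty, and we call the performance channel *scalar* if $w$ and $z$ are scalar signals. A controller $K$ is *admissible* if it is finite-dimensional, LTI, and internally stabilizing for all $\Delta$.

Let $\|w\|_{\rm peak}\triangleq\sup_t\|w_t\|$ with the Euclidean norm. For a stable system $T$, the energy-to-energy, energy-to-peak, and peak-to-peak gains are denoted by $\|T\|_\infty$, $\|T\|_{2\to\mathrm p}$, and $\|T\|_{\mathrm p\to\mathrm p}$. It is well known [2, 14] that $\|T\|_{2\to\mathrm p}^2=\|\int TT^*\|$ and that $\|T\|_{\mathrm p\to\mathrm p}=\|T\|_1$ for scalar $T$. For each of the three gains, define
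$$J_\bullet(K)\triangleq\sup_{\Delta\in\boldsymbol\Delta}\|\Delta\star G\star K\|_\bullet,\qquad \gamma_\bullet\triangleq\inf_KJ_\bullet(K),$$
where $\Delta\star G\star K$ is the closed loop and $K$ ranges over the admissible controllers. Throughout, we only consider plants for which the optimal values being compared are positive and finite.

**Definition 1 (Price and joint loss).** For $\bullet\in\{2\to\mathrm p,\ \mathrm p\to\mathrm p\}$ and $a>1$, let
$$\Gamma_\bullet(a)\triangleq\inf\left\{\frac{J_\bullet(K)}{\gamma_\bullet}\ \middle|\ J_\infty(K)\le a\gamma_\infty\right\},\qquad \Gamma^*_\bullet\triangleq\inf_K\max\left\{\frac{J_\infty(K)}{\gamma_\infty},\frac{J_\bullet(K)}{\gamma_\bullet}\right\}.$$

Both numbers are at least $1$, and
$$\min\{a,\Gamma_\bullet(a)\}\le\Gamma_\bullet^*\le\max\{a,\Gamma_\bullet(a)\}.\tag{1}$$

### 2.2 Achievable closed loops

For a nominal plant of order $n$, the achievable closed loops are $V_1+V_2QV_3$ with a stable Youla parameter $Q$, where $V_2$ and $V_3$ have order at most $n$ [2]. Hence, if $T$ and $T'$ are achievable, then so is $ST+(1-S)T'$ for every scalar $S\in\mathcal{RH}_\infty$.

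For a scalar channel, the functions $V_2QV_3$ form an ideal in the principal ideal domain $\mathcal{RH}_\infty$. This ideal is generated by the products of an entry of $V_2$ with an entry of $V_3$. Therefore, the achievable set is
$$g+\chi\,\mathcal{RH}_\infty,\tag{2}$$
where $g$ is any achievable closed loop, and $\chi$ is either zero or a real polynomial of degree at most $2n$ with all roots in $\overline{\mathbb D}$.

Moreover, for a nominal plant each of $\gamma_\infty$ and $\gamma_{2\to\mathrm p}$ can be approached by controllers of order $n$ [14, Chapter 4].

### 2.3 Interpolation

Let $B$ be a finite Blaschke product with zeros $\xi_1,\dots,\xi_d\in\mathbb D$, counted with multiplicity. We call $\tau(\xi)\triangleq1/(1-|\xi|)$ the time scale of $\xi$. We write $\phi\equiv\psi \bmod B$ if $\phi-\psi\in BH^\infty$, and we define
$$\|\phi\|_B\triangleq\inf\{\|\psi\|_\infty\mid\psi\equiv\phi\bmod B\}.$$
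This is zero if $d=0$. For $d\ge1$, the following facts are classical.

**(F1)** The infimum is attained by $\|\phi\|_B\,v$ for a Blaschke product $v$ of degree less than $d$. We have $\mathcal D(v)\le d$, and Hardy's inequality applied to $v'$ gives $\|v\|_1\le1+\pi d$ [5, 12].

**(F2)** For polynomials $\phi$, we have $\|\phi\|_B=\|\phi(M_B)\|$ [12]. Here, $M_B$ is the lower triangular contraction with diagonal $\xi_1,\dots,\xi_d$ and entries [16]
$$(M_B)_{il}=\sqrt{1-|\xi_i|^2}\sqrt{1-|\xi_l|^2}\prod_{l<s<i}(-\bar\xi_s),\qquad i>l.$$

The definition directly gives the product rule
$$\psi\equiv0\bmod B_2\quad\Longrightarrow\quad\|\phi\psi\|_{B_1B_2}\le\|\phi\|_{B_1}\|\psi\|_\infty.\tag{3}$$
For $\rho\in(0,1)$, let $B^\rho$ be the Blaschke product with zeros $\rho\xi_i$ and $B^\rho(0)\ge0$. If $\phi\equiv\psi\bmod B^\rho$, then $\phi(\rho\,\cdot)\equiv\psi(\rho\,\cdot)\bmod B$. This dilation is the frequency-domain form of the loop transformation in [15, Section 2.2].

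## 3 Lower bound for scalar channels

We place interpolation constraints on many circles close to $\partial\mathbb D$. They force the closed loop to rise by about one from circle $j$ to circle $j+1$ along a random set of directions that depends on $j$. The directions are drawn such that no monomial can tell neighboring values of $j$ apart. As a result, the rises either add up to a large $\mathcal H_\infty$-norm or are expensive in the $\ell_1$-norm.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $a>1$, some nominal plant of order at most $n$ with scalar signals and a finite impulse response satisfies*
$$\Gamma_{\mathrm p\to\mathrm p}(a)\ge\frac{c}{\log^2n}\sqrt{\frac na}.$$

*Proof.* Let $k$ be the smallest even integer with $k\ge8\log n$, and set
$$m\triangleq\lceil8C_1k^2a\rceil,\qquad \nu\triangleq\lfloor n/(4m)\rfloor,$$
where $C_1\ge1$ is the absolute constant in (9) below. Since $\Gamma_{\mathrm p\to\mathrm p}(a)\ge1$ for every plant, a small choice of $c$ covers bounded $n$ and the case $\nu=0$. Thus, let $n$ be large and $\nu\ge1$.

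1\. *Constructing a function with small $\ell_1$-norm.* As $m\ge k^2$, there are distinct primes $p_1,\dots,p_k\in(6m,12m]$. Let $L\triangleq\prod_ip_i$. For $x\in\mathbb Z^k$, define the $L$-th root of unity
$$\omega(x)\triangleq\exp\Big(2\pi\mathrm i\sum_ix_i/p_i\Big).$$
By the Chinese remainder theorem, each $e^{2\pi\mathrm ix_i/p_i}$ is a fixed power of $\omega(x)$. The function $|\theta|$ on $[-\pi,\pi]$ has real Fourier coefficients whose absolute values sum to $\pi$. Inserting $\theta=2\pi x_i/p_i$ and reducing exponents modulo $L$, we obtain a real polynomial $X$ with
$$\|X\|_1\le6m,\qquad X(\omega(x))=\frac1k\sum_i|x_i|\quad\text{whenever all }|x_i|\le3m.\tag{4}$$

2\. *Constructing distributions on the level sets of $X$.* Let $s\triangleq\lceil m^2/k\rceil$. Let $v\in\mathbb Z^k$ be the sum of $s$ independent copies of $e_\alpha-e_\beta$, where $e_\alpha$ and $e_\beta$ are independent, uniformly chosen standard basis vectors. Then $\sum_iv_i=0$, and Hoeffding's inequality gives
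$$\Pr(|v_i|>m)\le2e^{-m^2/(2s)}\le2e^{-k/4}\le2/n^2.$$
Let $\varepsilon_1,\dots,\varepsilon_k$ be uniform random signs, independent of each other and of $v$. For $j\in\mathbb Z$, let $\mu_j$ be the law of $\omega(x)$ with $x_i=\varepsilon_i(j+v_i)$. If $m\le j<2m$, then (4) shows that $X(\omega)=j$ except on an event of probability at most $2k/n^2$.

3\. *Showing that the moments of $\mu_j$ are small or vary slowly in $j$.* Fix an integer $t$. Then $\omega(x)^t=e^{\mathrm i\theta^\top x}$ for some $\theta\in[-\pi,\pi]^k$. The sum $\sum_ix_i$ has the parity of $kj$ and is therefore even. Hence, we may add $\pi$ to all entries of $\theta$, modulo $2\pi$, and thereby assume $\bar c\triangleq\frac1k\sum_i\cos\theta_i\ge0$. Averaging over $v$ gives
$$\int\omega^t\,d\mu_j=\mathbb E_\varepsilon\Big[e^{\mathrm ij\,\varepsilon^\top\theta}\,|\varphi_\varepsilon|^{2s}\Big],\qquad \varphi_\varepsilon\triangleq\bar c+\frac{\mathrm i}k\sum_i\varepsilon_i\sin\theta_i.\tag{5}$$
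By Hoeffding's inequality, with probability at least $1-2e^{-k/4}$ we have
$$(\operatorname{Im}\varphi_\varepsilon)^2\le\frac1{2k}\sum_i\sin^2\theta_i\le\frac{1-\bar c^2}2 .$$
In that case, $1-|\varphi_\varepsilon|^2\ge(1-\bar c)/2\ge\|\theta\|^2/(\pi^2k)$. This leaves two possibilities.

- If $\|\theta\|\ge2k^{3/2}/m$, then (5) has modulus at most $2e^{-k/4}+e^{-4k/\pi^2}\le3/n^2$ for every $j\in\mathbb Z$.
- Otherwise, all frequencies in (5) satisfy $|\varepsilon^\top\theta|\le\Omega\triangleq2k^2/m\le2$.

Fix a Schwartz function $\psi$ whose Fourier transform $\int\psi(y)e^{-\mathrm iy\eta}dy$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\kappa_l\triangleq\Omega\psi(\Omega l)$. Poisson summation yields $\sum_l\kappa_le^{-\mathrm il\eta}=1$ for $|\eta|\le\Omega$. Further, $\sum_l|\kappa_l|\lesssim1$ and $\sum_l|\kappa_l-\kappa_{l-1}|\lesssim\Omega$.

Define $\tilde\mu_j\triangleq\sum_l\kappa_l\mu_{j-l}$. In the first case above, the $t$-th moments of both $\mu_j$ and $\tilde\mu_j$ are $O(n^{-2})$. In the second case, they coincide. Thus, for all $j$ and $t$, and in the total variation norm,
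$$\Big|\int\omega^t\,d(\mu_j-\tilde\mu_j)\Big|\lesssim n^{-2},\qquad\|\tilde\mu_j\|\lesssim1,\qquad\|\tilde\mu_j-\tilde\mu_{j-1}\|\lesssim k^2/m.\tag{6}$$

4\. *Sampling.* For each $j\in\{m,\dots,2m-1\}$, draw independent samples $\omega_{j1},\dots,\omega_{j\nu}$ from $\mu_j$, and let $\hat\mu_j$ be their empirical measure. With probability at least $1-2k/n$, all samples satisfy $X(\omega_{jl})=j$.

For fixed $j$ and $t$, the $t$-th moments of $\hat\mu_j$ and $\mu_j$ differ by more than $\sqrt2k/\sqrt\nu$ with probability at most $4e^{-k^2/2}$, by Hoeffding's inequality for the real and imaginary parts. Only $mL$ pairs $(j,t)$ matter, and $\log(mL)\le(k+1)\log(3n)\le k^2/4$. Hence, we can fix samples with $X(\omega_{jl})=j$ and, by (6),
$$\Big|\int\omega^t\,d(\hat\mu_j-\tilde\mu_j)\Big|\le\frac{2k}{\sqrt\nu}\quad\text{for all }t\text{ and }m\le j<2m.\tag{7}$$

5\. *Constructing the plant.* For a large integer $\Lambda$, define
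$$r_j\triangleq\exp\Big(-\frac1{L\Lambda^{2j}}\Big),\qquad g(\lambda)\triangleq m-X(\lambda)+\sum_{i=m}^{2m-1}\lambda^{L\Lambda^{2i+1}}.$$
Then $\|g\|_1\le8m$. If $\omega^L=1$ and $m\le j\le2m$, then $g(r_j\omega)\to j-X(\omega)$ as $\Lambda\to\infty$.

Let $Z$ be the set of all points $r_j\omega_{jl}$ and $r_{j+1}\omega_{jl}$, together with their conjugates. On $Z$, the values of $g$ tend to $0$ and $1$, respectively. For distinct $\xi,\xi'\in Z$, either the directions differ or the ratio of the time scales diverges. In both cases,
$$\frac{\sqrt{(1-|\xi|^2)(1-|\xi'|^2)}}{|1-\xi\bar\xi'|}\to0 .$$
After diagonal scaling, the Pick matrix with entries $(4-g(\xi)\overline{g(\xi')})/(1-\xi\bar\xi')$ therefore tends to a diagonal matrix with entries $3$ and $4$. Fix $\Lambda$ such that this Pick matrix is positive definite and all values of $g$ on $Z$ are within $1/4$ of their limits.

Let $\chi\triangleq\prod_{\xi\in Z}(\lambda-\xi)$, and let $\tilde g$ be the remainder of $g$ upon division by $\chi$. The plant is
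$$z=\tilde g\,w+\chi\,u,\qquad y=w.$$
It is real and has order at most $|Z|\le4m\nu\le n$. Its closed loops are exactly the $f\in\mathcal{RH}_\infty$ with $f=g$ on $Z$. By Pick's theorem and (F1), there is a rational interpolant of norm at most $2$, which becomes real after averaging it with $\overline{f(\bar\lambda)}$. Hence,
$$3/4\le\gamma_\infty\le2,\qquad\gamma_\infty\le\gamma_{\mathrm p\to\mathrm p}\le8m.\tag{8}$$

6\. *Bounding every closed loop.* Let $f$ be achievable and define
$$H_j(\omega)\triangleq f(r_{j+1}\omega)-f(r_j\omega)=\sum_tf_t\,(r_{j+1}^t-r_j^t)\,\omega^t .$$
The constraints give $\operatorname{Re}\int H_j\,d\hat\mu_j\ge1/2$. The differences $r_{j+1}^t-r_j^t$ are nonnegative, and their sum over $j$ is at most $1$. Thus, (7) implies
$$\frac m2\le\Big|\sum_{j=m}^{2m-1}\int H_j\,d\tilde\mu_j\Big|+\frac{2k}{\sqrt\nu}\|f\|_1 .$$
Summation by parts bounds the first term by
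$$\|f\|_\infty\Big(\|\tilde\mu_m\|+\|\tilde\mu_{2m-1}\|+\sum_{j=m+1}^{2m-1}\|\tilde\mu_j-\tilde\mu_{j-1}\|\Big).$$
With (6), we obtain
$$\frac m2\le C_1k^2\|f\|_\infty+\frac{2k}{\sqrt\nu}\|f\|_1,\tag{9}$$
where $C_1$ depends only on $\psi$.

If $\|f\|_\infty\le a\gamma_\infty\le2a$, then the first term on the right is at most $m/4$, so $\|f\|_1\ge m\sqrt\nu/(8k)$. By (8) and $\nu\ge n/(8m)$, we conclude
$$\Gamma_{\mathrm p\to\mathrm p}(a)\ge\frac{\sqrt\nu}{64k}\gtrsim\frac1{k^2}\sqrt{\frac na}.\qquad\blacksquare$$

**Remark 1 (Scope).** Nominal plants are a special case of the setting in [15]. Theorem 1 therefore limits every refinement of that framework that returns an LTI controller. The plant is a worst-case construction, and its zeros lie very close to the unit circle.

## 4 Synthesis for scalar channels

We now show that Theorem 1 is tight up to logarithmic factors. Subsection 4.1 constructs an interpolant that is small in two norms, and Subsection 4.2 turns it into a controller.

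### 4.1 Simultaneous interpolation

We group the nodes by time scale, solve one problem per group, and join the solutions. An interpolant of $\ell_1$-norm $A$ tells us how to manage with at most $A+1$ groups. We control the $\ell_1$-norm through the seminorm $[\,\cdot\,]$ of Lemma 3 in the Appendix, which obeys a product rule.

**Theorem 2 (Simultaneous interpolation).** *Let $N\ge2$ and $A\ge1$. Let $B$ be a Blaschke product of degree at most $N$, and let $g$ satisfy $\|g\|_1\le A$ and $\|g\|_B\le1$. Then there is $f\equiv g\bmod B$ with*
$$\|f\|_\infty\lesssim1,\qquad\|f\|_1\lesssim\sqrt{AN\log N}.$$

*Proof.* For $A\ge N$, the claim follows from (F1). Let $A<N$ and $D\triangleq N^8$.

1\. *Grouping the zeros.* Set $b_1\triangleq0$. Given a finite $b_j$, let $b_{j+1}$ be the supremum of all integers $b\ge b_j+1$ with
$$\sum_{D^{b_j+2}\le t<D^{b+1}}|g_t|\le1 .$$
The integer $b=b_j+1$ always qualifies. If $b_{j+1}$ is finite, then the $|g_t|$ with $D^{b_j+2}\le t<D^{b_{j+1}+2}$ sum to more than $1$. These ranges are disjoint, so $b_{m+1}=\infty$ for some $m\le A+1$.

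Let $B_j$, $B_j^+$, and $B_j^-$ collect the zeros of $B$ whose time scales lie in
$$[D^{b_j},D^{b_{j+1}}),\qquad[D^{b_j-1},D^{b_{j+1}}),\qquad(0,D^{b_j-1}),$$
respectively. Then $\bar B_j\triangleq B_1\cdots B_j=B_j^-B_j^+$, and $n_j\triangleq\deg B_j^+$ satisfies $\sum_jn_j\le2N$.

Split $g=P_j+Q_j+R_j$. Here, $P_j$ contains the terms with $t<D^{b_j+2}$, and $R_j$ those with $t\ge D^{b_{j+1}+1}$. By construction, $\|Q_j\|_1\le1$ and $R_m=0$. Applying Lemma 2 to each monomial of $R_j$ gives
$$\|R_j\|_{\bar B_j}\lesssim AN/\sqrt D.\tag{10}$$
Consequently, $\|P_j\|_{B_j^+}\le\|g\|_B+1+\|R_j\|_{\bar B_j}\lesssim1$.

In Steps 2 to 4, fix $j$ with $\deg B_j\ge1$, and write $b=b_j$, $T\triangleq D^{b+6}$, and $\rho\triangleq e^{-1/T}$.

2\. *Replacing $P_j$.* Let $M$ and $\tilde M$ be the matrices in (F2) for $B_j^+$ and $(B_j^+)^\rho$. Every zero $\xi$ of $B_j^+$ satisfies
$$1-|\rho\xi|^2\le4D^{1-b},\qquad0\le\sqrt{1-|\rho\xi|^2}-\sqrt{1-|\xi|^2}\le\sqrt{2/T}.$$
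Further, the dilation changes each product of zeros by at most $N/T$. Comparing entries gives $\|\rho^{-1}\tilde M-M\|\lesssim N^2D^{-b-5/2}$. Both matrices have norm at most $e^{1/T}$, and $\deg P_j<D^{b+2}\le T$. Hence,
$$\|P_j(\rho^{-1}\tilde M)-P_j(M)\|\le eAD^{b+2}\|\rho^{-1}\tilde M-M\|\lesssim N^3/\sqrt D\le1 .$$
By (F2) and (F1), there is $\tilde h\equiv P_j(\cdot/\rho)\bmod(B_j^+)^\rho$ with $\|\tilde h\|_\infty\lesssim1$ and $\mathcal D(\tilde h)\lesssim n_j$. Then $h_j\triangleq\tilde h(\rho\,\cdot)$ satisfies $h_j\equiv P_j\bmod B_j^+$.

3\. *Replacing $Q_j$.* Replace each monomial of $Q_j$ by its interpolant from Lemma 4. Since $\|Q_j\|_1\le1$, this gives
$$q_j\equiv Q_j\bmod B_j^+,\qquad\|q_j\|_\infty\lesssim1,\qquad[q_j]\lesssim\sqrt{n_j}.$$

4\. *Constructing a switch.* Let $\sigma$ be the function of Lemma 5 for $v=B_j^\rho$, and set $s_j\triangleq\sigma(\rho\,\cdot)$. Then
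$$1-s_j\equiv0\bmod B_j,\qquad|1-s_j|+\tfrac1{10}|s_j|\le1\ \text{ on }\mathbb D.\tag{11}$$
Summing over the zeros of $B_j$, we have $1-v(0)\le\sum_\xi(1-\rho|\xi|)\le2n_jD^{-b}$. Therefore, both $\phi=\sigma$ and $\phi=\sigma\tilde h$ satisfy $\|\phi\|_2^2\lesssim n_jD^{-b}$ and $\mathcal D(\phi)\lesssim n_j$. Lemma 3(iii) and Lemma 2 now yield
$$[s_j]+[s_jh_j]\lesssim\sqrt{n_j\log N},\qquad\|s_j\|_{B_j^-}\le\sqrt{2ND^{b-1}}\,\|s_j\|_2\lesssim N/\sqrt D.\tag{12}$$

5\. *Joining the local solutions.* If $\deg B_j=0$, set $s_j=h_j=q_j=0$. Define
$$F_0\triangleq0,\qquad F_j\triangleq(1-s_j)F_{j-1}+s_j(h_j+q_j).$$
By (11) and induction, $\|F_j\|_\infty\le10\max_i\|h_i+q_i\|_\infty\lesssim1$. Since $\|1-s_j\|_\infty\le1$, the product rule in Lemma 3(i), Step 3, and (12) give $[F_j]\le[F_{j-1}]+C\sqrt{n_j\log N}$ with an absolute constant $C$. Lemma 3(i) and the Cauchy–Schwarz inequality then imply
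$$\|F_m\|_1\lesssim1+\sum_{j=1}^m\sqrt{n_j\log N}\lesssim\sqrt{AN\log N}.$$

6\. *Removing the interpolation error.* Let $\epsilon_j\triangleq\|F_j-g\|_{\bar B_j}$ and $\epsilon_0\triangleq0$. If $\deg B_j=0$, then $\epsilon_j=\epsilon_{j-1}$. Otherwise, write
$$F_j-g=(1-s_j)(F_{j-1}-g)+s_j(h_j+q_j-P_j-Q_j)-s_jR_j$$
and bound each term in $\|\cdot\|_{\bar B_j}$.

- The first term contributes at most $\epsilon_{j-1}$, by (3) and (11).
- In the second term, the bracket is divisible by $B_j^+$ and bounded by $O(A)$. It contributes $O(AN/\sqrt D)$, by (3) and (12).
- The third term contributes $O(AN/\sqrt D)$, by (10).

Thus, $\epsilon_m\lesssim A^2N/\sqrt D\le1/N$. By (F1), there is $E\equiv F_m-g\bmod B$ with $\|E\|_\infty\le\|E\|_1\lesssim1$. The function $f\triangleq F_m-E$ has all the claimed properties. $\blacksquare$

### 4.2 From interpolants to controllers

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ such that, for all $n\ge2$ and $a\ge C$, every nominal plant of order at most $n$ with a scalar performance channel satisfies*
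$$\Gamma_{\mathrm p\to\mathrm p}(a)\le C\Big(1+\sqrt{\frac{n\log n}a}\Big).$$

*Proof.* If $\chi=0$ in (2), there is only one closed loop and nothing to prove. Otherwise, scale $z$ such that $\gamma_\infty=1$, and let $A\triangleq\gamma_{\mathrm p\to\mathrm p}\ge1$. Choose achievable $g$ and $h$ with $\|g\|_1<2A$ and $\|h\|_\infty<2$. If $A\le a/2$, then $g$ shows that $\Gamma_{\mathrm p\to\mathrm p}(a)\le2$.

Let $A>a/2$. Choose $R>1$ such that $g(R\,\cdot)$ and $h(R\,\cdot)$ are stable and satisfy the same norm bounds. The roots of $\chi(R\,\cdot)$ lie in $\mathbb D$ and define a Blaschke product $B$ of degree at most $2n$ with $g(R\,\cdot)\equiv h(R\,\cdot)\bmod B$. Apply Theorem 2 to $g(R\,\cdot)/2$ and undo the dilation, which increases neither norm. We obtain $f=g+\chi Q$, with $Q$ analytic for $|\lambda|<R$, such that
$$\|f\|_\infty\lesssim1,\qquad\|f\|_1\lesssim\sqrt{An\log n}\le A\sqrt{2n\log n/a}.$$
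Since $g$ and $\chi$ are real, replacing the Taylor coefficients of $Q$ by their real parts increases neither norm. Truncating the series far enough changes both norms arbitrarily little. The result is achievable by (2). $\blacksquare$

**Corollary 1 (Cube-root law).** *For $n\ge2$, the supremum over all nominal plants of order at most $n$ with a scalar performance channel satisfies*
$$\frac{n^{1/3}}{\log^{4/3}n}\ \lesssim\ \sup_G\Gamma^*_{\mathrm p\to\mathrm p}\ \lesssim\ (n\log n)^{1/3}.$$

*Proof.* Use (1) with $a=C(n\log n)^{1/3}$ in Theorem 3 and with $a=n^{1/3}\log^{-4/3}n$ in Theorem 1. If the latter value is at most $1$, the lower bound is trivial. $\blacksquare$

**Remark 2 (Existence and computation).** Theorem 3 allows any number of control inputs and measurements, as well as zeros on the unit circle. It does not bound the controller order, and it does not assert that the algorithm in [15] finds such a controller.

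## 5 Vector-valued channels and uncertain plants

The next theorem shows that Theorem 3 already fails for two outputs. It also shows that the constant trade-off between $\mathcal H_2$ and $\mathcal H_\infty$ does not extend to the energy-to-peak gain with many outputs.

**Theorem 4 (Vector-valued channels).** *Let $n\ge1$ and $a\ge12$. The suprema over all nominal plants of order at most $n$, with arbitrary signal dimensions, satisfy*
$$\text{(i)}\quad\frac n{4a}\le\sup_G\Gamma_{\mathrm p\to\mathrm p}(a)\le2+\frac{30n}a,\qquad\qquad\text{(ii)}\quad\frac{\sqrt n}{4a}\le\sup_G\Gamma_{2\to\mathrm p}(a)\le2+\frac{12\sqrt n}a .$$
*The lower bounds hold for all $a>1$, and the one in (i) needs only two outputs.*

*Proof.* *Lower bound in (i).* Define
$$x_i\triangleq1-\Lambda^{-2i},\qquad y_l\triangleq1-\Lambda^{1-2l},\qquad U\triangleq\prod_{l=1}^n\frac{y_l-\lambda}{1-y_l\lambda}.$$
As $\Lambda\to\infty$, we have $U(x_i)\to(-1)^i$ for $i=0,\dots,n$. Fix $\Lambda$ such that $(-1)^iU(x_i)\ge1/2$ for all $i$. Consider the plant
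$$z=\big(U(w-u),\ 2au\big),\qquad y=w .$$
The controllers $K=0$ and $K=1$ show that $\gamma_\infty\le1$ and $\gamma_{\mathrm p\to\mathrm p}\le2a$. If $J_\infty(K)\le a\gamma_\infty$, then $\|K\|_\infty\le1/2$. Hence, $f\triangleq U(1-K)$ satisfies $(-1)^if(x_i)\ge1/4$, and
$$J_{\mathrm p\to\mathrm p}(K)\ge\|f\|_1\ge\sum_{i=1}^n|f(x_i)-f(x_{i-1})|\ge n/2.\tag{13}$$

*Lower bound in (ii).* Consider the shift register
$$z=\Big(w-u,\ \tfrac{2a}{\sqrt n}\lambda u,\ \dots,\ \tfrac{2a}{\sqrt n}\lambda^nu\Big),\qquad y=w .$$
Now $K=0$ and $K=1$ show that $\gamma_\infty\le1$ and $\gamma_{2\to\mathrm p}\le2a/\sqrt n$. Again, $J_\infty(K)\le a\gamma_\infty$ forces $\|K\|_\infty\le1/2$, so $J_{2\to\mathrm p}(K)\ge|1-K(0)|\ge1/2$. In both examples, the optimal values are positive because $K(0)$ and $1-K(0)$ cannot both be small.

*Upper bound in (i).* Sinusoidal inputs show that $\|T\|_\infty\le\sqrt2\|T\|_{\mathrm p\to\mathrm p}$. Hence, if $\gamma_{\mathrm p\to\mathrm p}\le a\gamma_\infty/3$, then any controller with $J_{\mathrm p\to\mathrm p}\le2\gamma_{\mathrm p\to\mathrm p}$ suffices.

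Otherwise, take a closed loop $T$ of order at most $2n$ with $\|T\|_\infty\le2\gamma_\infty$ and argue as in [1]. Its Hankel operator has trace norm at most $2n\|T\|_\infty$. The diagonal and the first superdiagonal of this operator contain all $T_t$ with $t\ge1$. Therefore,
$$\|T\|_{\mathrm p\to\mathrm p}\le\sum_t\|T_t\|\le(4n+1)\|T\|_\infty\le30n\gamma_{\mathrm p\to\mathrm p}/a .$$

*Upper bound in (ii).* Take a closed loop $T$ of order at most $2n$ with $\|T\|_{2\to\mathrm p}\le2\gamma_{2\to\mathrm p}$, and a closed loop $T'$ with $\|T'\|_\infty\le2\gamma_\infty$. Let $E\triangleq T-T(0)$. The matrix $\int EE^*$ has rank at most $2n$, so $\|E\|_2\le2\sqrt{2n}\,\gamma_{2\to\mathrm p}$. Also, $\|T(0)\|\le2\gamma_{2\to\mathrm p}\le2\gamma_\infty$.

Let $S$ be given by Lemma 1 for $E$ and $\theta=a\gamma_\infty/2$. The achievable closed loop $T''\triangleq ST+(1-S)T'$ satisfies $\|T''\|_\infty\le\theta+6\gamma_\infty\le a\gamma_\infty$ and
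$$\|T''\|_{2\to\mathrm p}\le\|T\|_{2\to\mathrm p}+\|1-S\|_2\|T'\|_\infty\le\big(2+8\sqrt{2n}/a\big)\gamma_{2\to\mathrm p}.\qquad\blacksquare$$

By (1), the worst-case joint losses are thus $\Theta(n^{1/2})$ and $\Theta(n^{1/4})$. Finally, we consider the two types of uncertainty used in the examples of [15].

**Theorem 5 (Uncertain plants).** *Let $a,b>1$.*

*(i) There is a static plant with scalar signals and one dynamic uncertainty $\Delta\in\mathcal{RH}_\infty$, $\|\Delta\|_\infty\le1$, such that $\gamma_{\mathrm p\to\mathrm p}<\infty$ and $\Gamma_{\mathrm p\to\mathrm p}(a)=\infty$.*

*(ii) There is a second-order plant with scalar signals and one constant real parameter $\delta\in[-\frac12,\frac12]$ such that $\Gamma_{2\to\mathrm p}(a)\ge b$.*

*Proof.* (i) Take $q=w-u$, $z=p+2au$, and $y=w$. The closed loop is $\Delta(1-K)+2aK$. As before, $0<\gamma_\infty\le1$ and $0<\gamma_{\mathrm p\to\mathrm p}\le2a$. If $J_\infty(K)\le a\gamma_\infty$, then the choice $\Delta=0$ gives $\|K\|_\infty\le1/2$. The choices $\Delta=\pm U$ and (13) then give $J_{\mathrm p\to\mathrm p}(K)\ge\|U(1-K)\|_1\ge n/2$ for every $n$.

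(ii) Let $\beta\triangleq2a+3$ and $\epsilon\in(0,1)$. Take $y=w$, $p=\delta q$, and
$$q=\frac{2\lambda p+\epsilon(1-\lambda^2)u}{1+\epsilon+(1-\epsilon)\lambda^2},\qquad z=w-u+\beta q .$$
Then $q=R_\delta u$, where $R_\delta$ is stable for $|\delta|<1$ and
$$R_\delta(e^{\mathrm i\vartheta})=\frac{-\mathrm i\epsilon\sin\vartheta}{\cos\vartheta-\delta-\mathrm i\epsilon\sin\vartheta}.$$
Since $|R_\delta|^2=\operatorname{Re}R_\delta$ on $\partial\mathbb D$, we have $\|R_\delta\|_2^2=R_\delta(0)\le\epsilon$.

The closed loop is $T_\delta=1-K+\beta R_\delta K$. The controllers $K=0$ and $K=1$ give $\gamma_\infty\le1$ and $\gamma_{2\to\mathrm p}\le\beta\sqrt\epsilon$. Both values are positive, because
$$(1-\beta R_0)T_{1/2}-(1-\beta R_{1/2})T_0=\beta(R_{1/2}-R_0)\ne0\quad\text{for every }K.$$

Let $J_\infty(K)\le a\gamma_\infty$. If $|\cos\vartheta|\le1/2$, then the choice $\delta=\cos\vartheta$ yields $|1+(\beta-1)K(e^{\mathrm i\vartheta})|\le a$, and hence $|K(e^{\mathrm i\vartheta})|\le1/2$. These frequencies make up one third of the circle. Integrating over them gives
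$$\|T_0\|_2\ge\frac1{2\sqrt3}-\frac{\beta\sqrt\epsilon}2,$$
which exceeds $b\beta\sqrt\epsilon$ for small $\epsilon$. $\blacksquare$

## 6 Conclusion

We have quantified the conflict between $\mathcal H_\infty$ and peak performance that remains for LTI controllers once all conservatism of a design method is removed. For nominal plants with a scalar channel, the worst-case joint loss with the peak-to-peak gain grows like the cube root of the plant order, up to logarithmic factors. Vector-valued channels lead to different exponents, and one uncertainty suffices to rule out any bound in terms of the order. Open questions are the exact logarithmic factor in Corollary 1, the controller order needed in Theorem 3, and the corresponding exponents for nonlinear controllers.

## References

1. S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9 (1987).
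2. M. A. Dahleh and I. J. Diaz-Bobillo. *Control of Uncertain Systems: A Linear Programming Approach.* Prentice Hall, 1995.
3. N. Elia and M. A. Dahleh. Controller design with multiple objectives. *IEEE Trans. Automat. Control* 42 (1997).
4. C. Foias and A. E. Frazho. Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization. *SIAM J. Math. Anal.* 23 (1992).
5. J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.
6. E. Gluskin, M. Meyer, and A. Pajor. Zeros of analytic functions and norms of inverse matrices. *Israel J. Math.* 87 (1994).
7. S. Houache, O. Szehr, and R. Zarouf. Schäffer's matrix inequality: the exact asymptotic constant. arXiv:2608.20217 (2026).
8. P. W. Jones. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Math.* 150 (1983).
9. V. Kaftal, D. Larson, and G. Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *J. Funct. Anal.* 107 (1992).
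10. N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Math. J.* 17 (2006).
11. N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4 (1994).
12. D. Sarason. Generalized interpolation in $H^\infty$. *Trans. Amer. Math. Soc.* 127 (1967).
13. C. Scherer, P. Gahinet, and M. Chilali. Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Automat. Control* 42 (1997).
14. C. Scherer and S. Weiland. *Linear Matrix Inequalities in Control.* Lecture notes, 2005.
15. L. Schwenkel, J. Köhler, M. A. Müller, C. W. Scherer, and F. Allgöwer. Multi-objective robust controller synthesis with integral quadratic constraints in discrete-time. arXiv:2503.22429 (2025).
16. O. Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. *J. Spectr. Theory* 4 (2014).
17. O. Szehr and R. Zarouf. A constructive approach to Schäffer's conjecture. arXiv:1705.10704 (2017).
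18. M. Sznaier and J. Bu. Mixed $\ell_1/\mathcal H_\infty$ control of MIMO systems via convex optimization. *IEEE Trans. Automat. Control* 43 (1998).

## Appendix: Technical Lemmas

The first lemma is the standard truncation by an outer function (compare [9]).

**Lemma 1.** *Let $E$ be a stable rational matrix function and let $\theta>0$. There is a stable rational scalar function $S$, which is real if $E$ is real, such that $\|S\|_\infty\le1$, $\|SE\|_\infty\le\theta$, and $\|1-S\|_2\le\|E\|_2/\theta$.*

*Proof.* Let $S$ be the outer spectral factor with $S(0)>0$ and $|S|^{-2}=1+\|E\|_F^2/\theta^2$ on $\partial\mathbb D$. The first two bounds are immediate. For the third,
$$\|1-S\|_2^2\le2-2S(0)\le-2\log S(0)=\int\log\big(1+\|E\|_F^2/\theta^2\big)\le\|E\|_2^2/\theta^2.\qquad\blacksquare$$

**Lemma 2.** *Let $B$ be a Blaschke product with $d$ zeros, all of time scale at most $\tau$. Let $\mathcal P_B$ be the orthogonal projection of the Hardy space $H^2$ onto $H^2\ominus BH^2$. Then, for $\phi\in H^\infty$ and $t\ge1$,*
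$$\|\phi\|_B\le\sqrt{2d\tau}\,\|\mathcal P_B\phi\|_2,\qquad\|\mathcal P_B\lambda^t\|_2^2\le d/t .$$

*Proof.* The range of $\mathcal P_B$ has the orthonormal basis
$$\frac{\sqrt{1-|\xi_i|^2}}{1-\bar\xi_i\lambda}\prod_{l<i}\frac{\lambda-\xi_l}{1-\bar\xi_l\lambda},\qquad i=1,\dots,d,$$
whose elements are bounded by $\sqrt{2\tau}$. Since $\mathcal P_B\phi\equiv\phi\bmod B$, the first bound follows from the Cauchy–Schwarz inequality. The numbers $\|\mathcal P_B\lambda^t\|_2^2$ are non-increasing in $t$, because $BH^2$ is shift invariant. They sum to $\operatorname{tr}\mathcal P_B=d$, which gives the second bound. $\blacksquare$

The next lemma concerns a standard Besov seminorm. Part (i) contains Bernstein's argument for absolute convergence of Fourier series.

**Lemma 3.** *Define $\mathcal E_i(f)\triangleq2^{-i}\sum_tt^2e^{-2t/2^i}|f_t|^2$ and $[f]\triangleq\sum_{i\ge0}\mathcal E_i(f)^{1/2}$.*

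*(i) We have $\|f\|_1\le|f(0)|+e^2[f]$ and $[fh]\le\|f\|_\infty[h]+\|h\|_\infty[f]$.*

*(ii) If $f=\phi(e^{-1/T}\,\cdot)$ with $T\ge1$, then $[f]\lesssim\sqrt T\|\phi\|_2$.*

*(iii) If, in addition, $\mathcal D(\phi)\le W$ and $\|\phi\|_2^2\le W/\tau$ for some $\tau\in[1,T]$, then $[f]\lesssim\sqrt{W(1+\log(T/\tau))}$.*

*Proof.* The Cauchy–Schwarz inequality gives $\sum_{2^i\le t<2^{i+1}}|f_t|\le e^2\mathcal E_i(f)^{1/2}$. Further, $\mathcal E_i(f)^{1/2}$ is $2^{-i/2}$ times the $L^2$-mean of $\lambda f'(\lambda)$ on the circle of radius $e^{-1/2^i}$. The Leibniz rule therefore completes (i).

For $f$ as in (ii), termwise estimates give
$$\mathcal E_i(f)\le\min\big\{2^i\|\phi\|_2^2,\ \ 2^{-i}T^2\|\phi\|_2^2,\ \ 2^{-i}T\,\mathcal D(\phi)\big\},\qquad\sum_i\mathcal E_i(f)\lesssim\mathcal D(\phi).$$
For (ii), use the first bound if $2^i\le T$ and the second otherwise. For (iii), use the first bound if $2^i\le\tau$ and the third if $2^i\ge T$. These terms contribute $O(\sqrt W)$. At most $1+\log_2(T/\tau)$ terms remain, and the Cauchy–Schwarz inequality bounds their sum. $\blacksquare$

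**Lemma 4.** *For every Blaschke product $B$ of degree $d$ and every integer $t\ge1$, there is $f\equiv\lambda^t\bmod B$ with $\|f\|_\infty\le3e$ and $[f]\lesssim\sqrt d$.*

*Proof.* Let $\rho\triangleq e^{-1/t}$ and $E\triangleq\mathcal P_{B^\rho}\lambda^t$, and take $S$ from Lemma 1 with $\theta=1$. Then $\phi\triangleq SE+(1-S)\lambda^t$ satisfies $\phi\equiv\lambda^t\bmod B^\rho$ and $\|\phi\|_\infty\le3$. By Lemma 2, $\|\phi\|_2\le2\|E\|_2\le2\sqrt{d/t}$. Since $e\rho^t=1$, the function $f\triangleq e\,\phi(\rho\,\cdot)$ has the claimed properties by Lemma 3(ii). $\blacksquare$

**Lemma 5.** *Let $v$ be a Blaschke product of degree $d\ge1$ with $v(0)\ge0$, and let $\sigma\triangleq(1-v)^{2/3}$ with the principal branch. Then $\sigma\equiv1\bmod v$ and*
$$|1-\sigma|+\tfrac1{10}|\sigma|\le1\ \text{ on }\mathbb D,\qquad\mathcal D(\sigma)\le4d,\qquad\|\sigma\|_2^2\lesssim1-v(0).$$

*Proof.* The congruence holds because $1-(1-x)^{2/3}$ vanishes at $x=0$.

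At a point of $\mathbb D$, write $1-v=re^{\mathrm i\vartheta}$, so that $|\vartheta|<\pi/2$ and $r<2\cos\vartheta$. Concavity of $\log\cos$ gives $|\sigma|\le2^{2/3}\cos(2\vartheta/3)$. Since $\cos(2\vartheta/3)\ge1/2$, we obtain
$$2(1-|1-\sigma|)\ge1-|1-\sigma|^2=|\sigma|\big(2\cos(2\vartheta/3)-|\sigma|\big)\ge|\sigma|/5 .$$

Next, $\sigma$ is bounded by $2$ and takes each value at most $d$ times. The area formula thus gives $\mathcal D(\sigma)\le4d$.

Finally, $v$ maps the uniform measure on $\partial\mathbb D$ to the Poisson measure at $x\triangleq v(0)$. As $|\zeta-x|\ge|\zeta-1|/2$ for $|\zeta|=1$, it follows that
$$\|\sigma\|_2^2=\int\frac{1-x^2}{|\zeta-x|^2}\,|1-\zeta|^{4/3}\le8(1-x)\int|1-\zeta|^{-2/3}\lesssim1-x.\qquad\blacksquare$$
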